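# A short proof of ergodic primal convergence in dual subgradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** A subgradient method applied to the Lagrangian dual of a convex program over a compact set produces subproblem solutions which need not approach the primal solution set. Gustavsson, Patriksson and Strömberg proved that weighted averages of these solutions do approach it, provided that Slater's condition holds, the dual iterates converge, and the weights are matched to the step lengths as prescribed by Sherali and Choi. We give a short, self-contained proof of their theorem. One scalar inequality, summed once, yields primal feasibility, primal optimality and dual optimality together. Given dual convergence, the argument needs no constraint qualification, and it admits a larger class of weights. We also derive the convergence of the $s^k$-rule under Slater's condition and harmonic series step lengths.

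## 1 Introduction and motivation

Every iteration of a dual subgradient method computes a minimizer of the Lagrange function. These minimizers may remain far from optimal in the primal problem even when the multipliers converge. The usual remedy is to average them, which gives an *ergodic sequence*.

For linear programs, Shor [11, Chapter 4] uses weights proportional to the step lengths, and Larsson and Liu [4] use equal weights. Sherali and Choi [10] give conditions on the ratios of weights to step lengths which cover both choices. Larsson et al. [5] carry the two particular choices over to convex programs, and Gustavsson et al. [2, Theorem 1] do so for the full Sherali–Choi class. Anstreicher and Wolsey [1] describe the early history.

The proof in [2] is the only one we know that treats this theorem in full generality. It verifies the primal–dual optimality conditions one at a time, and it obtains complementary slackness from the geometry of the subproblem solution sets. Shorter arguments, which estimate function values directly, are known in other settings; see Nedić and Ozdaglar [7], Nesterov [8], and Necoara and Patrascu [6]. Such estimates, in their usual form, either need a smooth dual function or leave error terms which the hypotheses of [2] do not force to vanish.

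This note shows that a direct estimate does prove the whole theorem. We expand the Lagrange function around the *next* dual iterate, and we sum the resulting inequality so that only *differences* of squared distances remain. All error terms then vanish because the dual iterates converge. There is no separate feasibility result and no complementarity argument, and strong duality is a conclusion instead of a tool. The individual devices are classical, and we credit them in Sect. 3.3.

Section 2 fixes the notation. Section 3 contains the proof, its application to the $s^k$-rule of [2], and a comparison with earlier proofs. Section 4 concludes.

## 2 Background

Let $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, and hence continuous. Write $\mathbf h=(h_1,\dots,h_m)^T$, and let $X\subset\mathbb R^n$ be convex and compact. We study the program

$$
f^*:=\min\{\,f(\mathbf x)\mid \mathbf h(\mathbf x)\le\mathbf 0,\ \mathbf x\in X\,\}, \tag{1}
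$$

which is assumed feasible, and denote its solution set by $X^*$. The Lagrange function, the dual function and the dual optimal value are

$$
\mathcal L(\mathbf x,\mathbf u):=f(\mathbf x)+\mathbf u^T\mathbf h(\mathbf x),\qquad
\theta(\mathbf u):=\min_{\mathbf x\in X}\mathcal L(\mathbf x,\mathbf u),\qquad
\theta^*:=\sup_{\mathbf u\in\mathbb R^m_+}\theta(\mathbf u).
$$

The dual solution set is $U^*:=\{\mathbf u\in\mathbb R^m_+\mid\theta(\mathbf u)=\theta^*\}$. All norms are Euclidean.

We need two immediate facts. First, $\theta^*\le f^*$, since $\theta(\mathbf u)\le\mathcal L(\mathbf x^*,\mathbf u)\le f^*$ for $\mathbf u\in\mathbb R^m_+$ and $\mathbf x^*\in X^*$. Second, $\theta$ is continuous, since it is the minimum of functions with the common Lipschitz constant $H:=\max_{\mathbf x\in X}\|\mathbf h(\mathbf x)\|$.

### 2.1 Subgradient optimization

Given $\mathbf u^0\in\mathbb R^m_+$ and step lengths $\alpha_s>0$, the method computes, for $s=0,1,\dots$,

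$$
\mathbf x^s\in\operatorname*{argmin}_{\mathbf x\in X}\mathcal L(\mathbf x,\mathbf u^s),\qquad
\mathbf u^{s+1}=\big[\mathbf u^s+\alpha_s\mathbf h(\mathbf x^s)\big]_+, \tag{2}
$$

where $[\cdot]_+$ replaces negative components by zero.

## 3 Ergodic primal convergence

For $t\ge1$, the ergodic iterate is

$$
\bar{\mathbf x}^t:=\sum_{s=0}^{t-1}\mu_s^t\mathbf x^s\in X,\qquad\text{where}\quad \mu_s^t\ge0,\quad\sum_{s=0}^{t-1}\mu_s^t=1. \tag{3}
$$

Put $\gamma_s^t:=\mu_s^t/\alpha_s$ for $0\le s\le t-1$, and $\gamma_{-1}^t:=0$.

**Assumption 1** (ratios of weights to step lengths) There is a $\Gamma>0$ such that $\gamma_0^t\le\gamma_1^t\le\dots\le\gamma_{t-1}^t\le\Gamma$ for all $t$. For each fixed $s$, $\gamma_s^t\to0$ as $t\to\infty$.

*Remark 1* The conditions A1–A3 of [2, Assumption 2] require the same monotonicity and the same bound, together with $\gamma_0^t\to0$ and $\Delta^t:=\max_{1\le s\le t-1}(\gamma_s^t-\gamma_{s-1}^t)\to0$. Since $0\le\gamma_s^t\le\gamma_0^t+s\Delta^t$, they imply Assumption 1. The theorem below therefore contains [2, Theorem 1], which assumes A1–A3, dual convergence and Slater's condition. □

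### 3.1 Feasibility and optimality in the limit

**Theorem 1** (optimality in the limit) *Let the iterates* (2) *satisfy $\mathbf u^t\to\mathbf u^\infty$, and let the weights in* (3) *satisfy Assumption* 1. *Then*

$$
\mathbf u^\infty\in U^*,\qquad\theta^*=f^*,\qquad\text{and}\qquad\operatorname{dist}(\bar{\mathbf x}^t,X^*)\to0.
$$

*Proof* Fix $\mathbf v\in\mathbb R^m_+$ and put

$$
D_s:=\tfrac12\|\mathbf u^s-\mathbf v\|^2,\qquad e_s:=\mathcal L(\mathbf x^s,\mathbf u^{s+1})-\theta(\mathbf u^\infty).
$$

Since $\mathbf u^s\to\mathbf u^\infty$, the sequence $\{D_s\}$ converges, and $e_s=\theta(\mathbf u^s)-\theta(\mathbf u^\infty)+(\mathbf u^{s+1}-\mathbf u^s)^T\mathbf h(\mathbf x^s)\to0$.

By (2), the vector $\mathbf u^{s+1}-\mathbf u^s-\alpha_s\mathbf h(\mathbf x^s)$ is nonnegative and orthogonal to $\mathbf u^{s+1}$. Hence

$$
\alpha_s(\mathbf v-\mathbf u^{s+1})^T\mathbf h(\mathbf x^s)\le(\mathbf v-\mathbf u^{s+1})^T(\mathbf u^{s+1}-\mathbf u^s)=D_s-D_{s+1}-\tfrac12\|\mathbf u^{s+1}-\mathbf u^s\|^2. \tag{4}
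$$

Dropping the last term, dividing by $\alpha_s$ and adding $e_s$ gives

$$
\mathcal L(\mathbf x^s,\mathbf v)-\theta(\mathbf u^\infty)\le e_s+(D_s-D_{s+1})/\alpha_s .
$$

We average these inequalities, using the convexity of $\mathcal L(\cdot,\mathbf v)$, and sum by parts:

$$
\begin{aligned}
\mathcal L(\bar{\mathbf x}^t,\mathbf v)-\theta(\mathbf u^\infty)
&\le\sum_{s=0}^{t-1}\Big[\mu_s^te_s+\gamma_s^t(D_s-D_{s+1})\Big]\\
&=\sum_{s=0}^{t-1}\Big[\mu_s^te_s+(\gamma_s^t-\gamma_{s-1}^t)(D_s-D_t)\Big].
\end{aligned} \tag{5}
$$

The coefficients $\mu_s^t=\alpha_s\gamma_s^t$ and $\gamma_s^t-\gamma_{s-1}^t$ are nonnegative, have sums $1$ and $\gamma_{t-1}^t\le\Gamma$ respectively, and tend to zero for each fixed $s$. Given $\varepsilon>0$, choose $N$ such that $e_s\le\varepsilon$ and $D_s-D_t\le\varepsilon$ whenever $t>s\ge N$. In the last sum, the terms with $s\ge N$ total at most $(1+\Gamma)\varepsilon$, and each of the other $N$ terms tends to zero as $t\to\infty$. Thus $\limsup_{t\to\infty}\mathcal L(\bar{\mathbf x}^t,\mathbf v)\le\theta(\mathbf u^\infty)$.

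Let $\bar{\mathbf x}\in X$ be any accumulation point of $\{\bar{\mathbf x}^t\}$; one exists because $X$ is compact. Since $\mathbf v$ was arbitrary,

$$
f(\bar{\mathbf x})+\mathbf v^T\mathbf h(\bar{\mathbf x})\le\theta(\mathbf u^\infty)\qquad\text{for all }\mathbf v\in\mathbb R^m_+ .
$$

This forces $\mathbf h(\bar{\mathbf x})\le\mathbf 0$, as the left-hand side would otherwise be unbounded above. So $\bar{\mathbf x}$ is feasible in (1), and the choice $\mathbf v=\mathbf 0$ gives

$$
f^*\le f(\bar{\mathbf x})\le\theta(\mathbf u^\infty)\le\theta^*\le f^*.
$$

Therefore $\mathbf u^\infty\in U^*$, $\theta^*=f^*$ and $\bar{\mathbf x}\in X^*$. As all accumulation points of the bounded sequence $\{\bar{\mathbf x}^t\}$ lie in $X^*$, we have $\operatorname{dist}(\bar{\mathbf x}^t,X^*)\to0$. □

*Remark 2* Assumption 1 is strictly weaker than A1–A3. Take $\alpha_s=1/(s+1)$ and average only the later half of the iterates, as in the suffix averaging of Rakhlin et al. [9]. That is, let $\mu_s^t=1/\lceil t/2\rceil$ for $\lfloor t/2\rfloor\le s\le t-1$, and $\mu_s^t=0$ otherwise. Then Assumption 1 holds with $\Gamma=2$, whereas $\Delta^t\ge1$ for all $t\ge2$. □

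*Remark 3* The minimizing property of $\mathbf x^s$ was used only to obtain $e_s\to0$. Theorem 1 therefore remains true, under its other hypotheses, for inexact subproblem solutions $\mathbf x^s\in X$ with $\mathcal L(\mathbf x^s,\mathbf u^s)-\theta(\mathbf u^s)\to0$. □

### 3.2 The $s^k$-rule with harmonic series step lengths

The principal application in [2] concerns the step lengths and weights

$$
\alpha_s=\frac a{b+cs},\qquad\mu_s^t=\frac{(s+1)^k}{S_t},\qquad S_t:=\sum_{l=1}^tl^k, \tag{6}
$$

where $a,b,c>0$ and $k\ge0$. Here dual convergence is part of the conclusion, and it is only for this purpose that we use a constraint qualification.

**Assumption 2** (Slater's condition) Some $\hat{\mathbf x}\in X$ satisfies $h_i(\hat{\mathbf x})<0$ for $i=1,\dots,m$.

The next result is classical. We include its usual proof to keep the note self-contained.

**Proposition 1** (dual convergence; see [1, Theorem 3]) *If Assumption* 2 *holds, $\sum_s\alpha_s=\infty$ and $\sum_s\alpha_s^2<\infty$, then the iterates $\mathbf u^t$ in* (2) *converge to a point of $U^*$.*

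*Proof* We have $\theta(\mathbf u)\le\mathcal L(\hat{\mathbf x},\mathbf u)\to-\infty$ as $\|\mathbf u\|\to\infty$ in $\mathbb R^m_+$, so $U^*\ne\emptyset$. Let $\mathbf u^*\in U^*$. Since $[\cdot]_+$ is nonexpansive and $\theta^*\le\mathcal L(\mathbf x^s,\mathbf u^*)=\theta(\mathbf u^s)+(\mathbf u^*-\mathbf u^s)^T\mathbf h(\mathbf x^s)$,

$$
\|\mathbf u^{s+1}-\mathbf u^*\|^2\le\|\mathbf u^s-\mathbf u^*\|^2-2\alpha_s\big(\theta^*-\theta(\mathbf u^s)\big)+\alpha_s^2H^2 .
$$

Hence $\|\mathbf u^s-\mathbf u^*\|^2+H^2\sum_{r\ge s}\alpha_r^2$ is nonincreasing, and $\|\mathbf u^s-\mathbf u^*\|$ converges. Summation also gives $\sum_s\alpha_s(\theta^*-\theta(\mathbf u^s))<\infty$, so $\theta(\mathbf u^s)\to\theta^*$ along a subsequence. The bounded sequence $\{\mathbf u^s\}$ thus has an accumulation point $\mathbf u^\infty\in U^*$. Taking $\mathbf u^*=\mathbf u^\infty$ shows that $\|\mathbf u^s-\mathbf u^\infty\|$ converges, necessarily to zero. □

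**Theorem 2** (the $s^k$-rule, [2, Theorem 2]) *Under Assumption* 2, *the iterates* (2)–(3) *with the choices* (6) *satisfy $\mathbf u^t\to\mathbf u^\infty\in U^*$ and $\operatorname{dist}(\bar{\mathbf x}^t,X^*)\to0$.*

*Proof* Proposition 1 gives dual convergence. Since $S_t\ge\int_0^ty^k\,dy=t^{k+1}/(k+1)$, the ratio

$$
\gamma_s^t=\frac{(s+1)^k(b+cs)}{aS_t},\qquad 0\le s\le t-1,
$$

is at most $(k+1)(b+c)/a$ and tends to zero for each fixed $s$. It is also nondecreasing in $s$, so Theorem 1 applies. □

### 3.3 Connection with previous results

Table 1 compares the proof of Theorem 1 with the original one, whose lemmas on the subproblem solution sets come from Larsson et al. [5].

**Table 1** Ingredients of the two proofs

| Ingredient | Gustavsson et al. [2] | This note |
|---|---|---|
| Summation by parts and a tail estimate | Proposition 4, and again for complementarity | Once, in (5) |
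| Silverman–Toeplitz lemma | Lemma 3, quoted | Covered by the same tail estimate |
| Optimality conditions | Proposition 2, quoted | Weak duality |
| Closedness of the subproblem solution map | Lemma 1, quoted | Continuity of $\theta$ |
| Affineness, on a subproblem solution set, of constraints with positive multipliers | Lemma 2, quoted | Not needed |
| Complementarity, via relative interiors, subgradients of $h_i$ and uniform continuity | Main part of the proof of Theorem 1 | Not needed |

The devices we use have the following sources.

- Bounding primal values directly from the dual recursion is the approach of Nedić and Ozdaglar [7]. Testing an average against an arbitrary multiplier is standard in primal–dual analysis; see Nesterov [8].
- Relation (4) is the standard three-point inequality for a projection. Necoara and Patrascu [6, proof of Lemma 3.1] use it for strongly convex $f$, and control the term $(\mathbf u^{s+1}-\mathbf u^s)^T\mathbf h(\mathbf x^s)$ through the smoothness of $\theta$.
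- Summing squared distances by parts against monotone coefficients appears in Zinkevich [13] and, for weighted averages, in Zhu et al. [12].
- Splitting a sum into a fixed head and a small tail is the Toeplitz argument [3]. Sherali and Choi [10] and Gustavsson et al. [2, Proposition 4] combine it with summation by parts, applied to the dual iterates, to prove feasibility.

Our contribution is to combine these devices so that they cover the hypotheses of [2]. The customary estimates fail to do so for two reasons.

First, expanding around $\mathbf u^s$, as in [7, 12], leaves the error $\frac12\sum_s\mu_s^t\alpha_s\|\mathbf h(\mathbf x^s)\|^2$. The hypotheses of [2, Theorem 1] do not require $\alpha_s\to0$, and this error may persist. For example, take $X=[0,1]$, $f(x)=x$, $h(x)=x-1$, $u^0=0$, $\alpha_s=1$ and $\mu_s^t=1/t$. Then $x^s=u^s=0$ for all $s$ and all the hypotheses hold, but the error equals $1/2$. Expanding around $\mathbf u^{s+1}$ leaves $e_s$ instead, which tends to zero whenever the dual iterates converge.

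Second, bounding $D_s$ by a constant, as in [12, 13], leaves a multiple of $\gamma_{t-1}^t$. This quantity equals $1$ already for $\alpha_s=1/(s+1)$ and $\mu_s^t=1/t$. Keeping the differences $D_s-D_t$ in (5) makes the boundedness of $\gamma_{t-1}^t$ sufficient.

## 4 Conclusions and future research

When the dual iterates converge and the weights satisfy Assumption 1, ergodic primal convergence for the program (1) follows from the single estimate (5) and weak duality. This proves [2, Theorem 1] with fewer hypotheses and, together with the classical dual convergence argument, also [2, Theorem 2].

Since (5) holds for every $t$, it may serve as a starting point for transferring dual convergence rates to the ergodic sequence. It would also be of interest to find an equally direct argument for deflected subgradient methods.
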